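\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\noindent{\it Proof.~~}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rd}{{\rm d}}
\newcommand{\re}{{\rm e}}
\newcommand{\wt}{\widetilde}
\newcommand{\cx}{\le_{\rm cx}}

\begin{document}

\title{Splitting a Preemptive Server Reduces the Ages of Poisson Sources in Convex Order under a Common Log-Concave Service Distribution Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Poisson sources share a bufferless preemptive server, their ages of information (AoIs) are negatively correlated. This paper asks whether that correlation is a reason to share. The alternative is to split the speed of the server among the sources in proportion to their rates, which leaves every mean AoI unchanged. Suppose that the sources have a common service distribution with a log-concave distribution function; exponential, deterministic, gamma, lognormal, and Pareto distributions all qualify. We prove that, for any number of sources, splitting is then at least as good as sharing for \emph{every convex function of the AoI vector}. For an arbitrary common service distribution, the comparison still holds for each AoI separately. In the same generality, for nondecreasing convex costs, sharing is no worse than multiplying the AoIs of the split system by $\re$, and this constant is sharp. Examples show that the comparison of the vectors can fail without log-concavity, and also when service rates depend on the source.
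\end{abstract}

\begin{IEEEkeywords}
Age of information, queueing theory, multiple sources, resource pooling, convex order, log-concavity.
\end{IEEEkeywords}

\section{Introduction}

A designer who connects several sensors to their monitors through one link has a basic choice. The sensors may compete for the whole link, or each may receive a fixed part of its bandwidth. For delay and blocking, classical results favor competition when the streams have the same service distribution \cite{SmithWhitt81}, since a reserved part stands idle whenever its owner has nothing to send. In a status updating system, however, the goal is fresh information.

Freshness is measured by the age of information (AoI) \cite{KaulYatesGrut12}. If the newest packet that monitor $k$ has received by time $t$ was generated at time $\eta_k(t)$, then the AoI of source $k$ is
\[
A_k(t):=t-\eta_k(t).
\]
An application that combines several monitors pays a cost that depends on all of their AoIs. Many natural costs are convex. Examples are the largest AoI, the squared difference of two AoIs, and the excess of a weighted sum over a threshold.

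We recall the work on the shared bufferless server with preemption. Yates and Kaul \cite{YatesKaul19} obtained its mean AoIs for Poisson sources and exponential service. Their study also covers queues with buffers, and it evaluates resource sharing through mean AoIs. Najm and Telatar \cite{NajmTela18} found the means for general service times. Jiang, Tokuyama, Wada, and Yajima \cite{JTWY20} began the study of dependence. For two sources and exponential service, they showed that the correlation coefficient of the AoIs is negative, with minimum $-1/6$. Jiang and Miyoshi \cite{JiangMiyo20} derived the joint Laplace transform for any number of sources and general service times, and pointed to nonlinear costs of several AoIs as a motivation. Abd-Elmagid and Dhillon \cite{AbdDhil22} computed joint transforms by stochastic hybrid systems, and found that the correlation can be positive without preemption. In a different setting, Sun, Uysal-Biyikoglu, and Kompella \cite{Sun18} used stochastic orders to compare scheduling policies for flows with synchronized arrivals.

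The formulas in \cite{JTWY20} lead to a question that, as far as we know, has not been asked. There, source $k$ has rate $\lambda_k$, the total rate is $\lambda$, and the service rate is $\mu$. The mean AoI of source $k$ can be rewritten as
\[
\frac1{\lambda_k}+\frac1{\mu\lambda_k/\lambda}.
\]
This is exactly its mean AoI at a private server of rate $\mu\lambda_k/\lambda$. Thus the means cannot distinguish sharing from proportional splitting. Sharing gives larger variances, but it also gives negative covariances, so that one monitor tends to be fresh when another is stale. \emph{Is there any convex cost for which the negative dependence makes sharing the better design?} Second moments decide this only for quadratic costs, and an inequality between Laplace transforms decides it only for mixtures of exponential costs.

Our contribution is a negative answer, which holds well beyond the model of \cite{JTWY20}. We allow any number of Poisson sources with a common service distribution, and any grouping of them onto servers of proportional speeds. We first show that a group moved to its own server has smaller AoIs in convex order (Theorem~\ref{thm:group}). Our main result is that, if the service distribution function is log-concave, the whole AoI vector decreases in convex order whenever a server is split (Theorem~\ref{thm:main}). Its proof rests on an inequality for randomly colored renewal processes. Neither log-concavity nor the common distribution can simply be omitted (Proposition~\ref{prop:counter}). Finally, for every common service distribution, we find the smallest scale factor that bounds the loss from sharing for all nondecreasing convex costs and all numbers of sources (Theorem~\ref{thm:loss}). It is at most $\re$, and at most $2$ for exponential service.

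Section~\ref{sec:model} defines the systems. Section~\ref{sec:group} treats one group of sources, Section~\ref{sec:joint} treats all sources jointly, and Section~\ref{sec:loss} bounds the loss. Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:concl} closes with open problems.

\section{System Model}\label{sec:model}

Sources are indexed by $\bbK:=\{1,\dots,K\}$. They generate packets at the points of independent Poisson processes with rates $\lambda_k>0$. We write $\lambda:=\sum_k\lambda_k$, $p_k:=\lambda_k/\lambda$, and $p_B:=\sum_{k\in B}p_k$ for $B\subseteq\bbK$. Packet sizes are independent of the arrivals. They are independent and identically distributed (i.i.d.) copies of a random variable $S\in[0,\infty)$ with distribution function $G$. No moment of $S$ is assumed finite.

A server of speed $v$ needs time $S/v$ for a packet of size $S$. It has no buffer. Every arriving packet enters service at once, and any packet that it finds there is discarded.

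Let $\cP$ be a partition of $\bbK$ into groups. In \emph{system $\cP$}, each group $B\in\cP$ has its own server of speed $p_B$, so that the total speed is one. We denote the stationary AoI vector of this system by $\bm A^{\cP}=(A_k^{\cP})_{k\in\bbK}$. The two extreme partitions give
\[
\bm A:=\bm A^{\{\bbK\}},\qquad
\bm D:=\bm A^{\{\{1\},\dots,\{K\}\}},
\]
which we call the \emph{shared} and the \emph{dedicated} AoI vectors. For exponential $S$, the shared system is the model of \cite{JTWY20}. A partition $\cQ$ \emph{refines} $\cP$ if every group of $\cQ$ lies in a group of $\cP$.

We say that $G$ is \emph{log-concave} if $\log G$ is concave on $\{G>0\}$. This is a condition on the distribution function, and it is much weaker than log-concavity of a density. It holds for constants, for log-concave densities, for densities that are nonincreasing on their supporting interval, and for lognormal distributions; see \cite{BagBerg05}. In particular it holds for all gamma, Weibull, uniform, hyperexponential, and Pareto distributions.

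For integrable random vectors in $\bbR^d$, the \emph{convex order} $\bm Z\cx\bm Y$ means that $\EE[\varphi(\bm Z)]\le\EE[\varphi(\bm Y)]$ for every convex $\varphi:\bbR^d\to\bbR$, where the value $+\infty$ is allowed. We use the following standard facts \cite{ShakShan07}. It is enough to test Lipschitz convex functions, so the order is preserved by limits in $L^1$. It is also preserved by linear maps, by mixtures, and by concatenation of independent vectors. For $d=1$, it is equivalent to
\begin{equation}
\EE[Z]=\EE[Y],\quad \EE[(c-Z)_+]\le\EE[(c-Y)_+]\ \ (c\in\bbR),
\label{eq:put}
\end{equation}
where $x_+:=\max(x,0)$.

\section{AoI for Each Group}\label{sec:group}

In this section, $G$ is arbitrary unless stated otherwise. We define the measure $g(\rd u):=\lambda\re^{-\lambda u}G(\rd u)$ and its transform
\[
\wt g(s):=\lambda\EE[\re^{-(\lambda+s)S}],\qquad s\ge-\lambda.
\]
The first lemma restates, in the form that we need, the renewal structure behind the formulas in \cite{NajmTela18,JiangMiyo20}.

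\begin{lem}\label{lem:renewal}
There are i.i.d.\ positive random variables $X,X_1,X_2,\dots$ with
\begin{equation}
\EE[\re^{-sX}]=\frac{\wt g(s)}{s+\wt g(s)},\qquad
m:=\EE[X]=\frac1{\wt g(0)}.
\label{eq:X}
\end{equation}
Put $T_n:=X_1+\dots+X_n$. For $B\in\cP$, take an independent i.i.d.\ sequence of labels, each equal to $k\in B$ with probability $p_k/p_B$. Let $N_k$ be the position of the first label $k$. Then
\begin{equation}
(A_k^{\cP})_{k\in B}\overset{\rm d}{=}(T_{N_k}/p_B)_{k\in B},
\label{eq:rep}
\end{equation}
and different groups are independent.
\end{lem}

\begin{pf}
Consider the shared system, and number the packets backward from time $0$. Packet $i$ arrives at time $-(\tau_1+\dots+\tau_i)$, where the $\tau_i$ are i.i.d.\ exponential with rate $\lambda$. It has been delivered by time $0$ if and only if its size satisfies $S_i\le\tau_i$. The pairs $(\tau_i,S_i)$ are i.i.d.\ and independent of the source labels. Hence the ages at time $0$ of the delivered packets form a renewal sequence $T_1<T_2<\cdots$, which carries independent i.i.d.\ labels. Moreover,
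\[
\EE[\re^{-sT_1}]
=\frac{\EE[\re^{-s\tau_1};S_1\le\tau_1]}{1-\EE[\re^{-s\tau_1};S_1>\tau_1]}.
\]
The numerator is $\wt g(s)/(s+\lambda)$, and the denominator is $(s+\wt g(s))/(s+\lambda)$. This proves \eqref{eq:X}, and \eqref{eq:rep} for $B=\bbK$.

The server of a group $B$ has arrival rate $\lambda p_B$ and service times $S/p_B$. It is therefore a unit-speed server with arrival rate $\lambda$ whose time axis is stretched by $1/p_B$. Different servers have independent inputs.
\end{pf}

If $N$ is independent of $(T_n)$ and geometric on $\{1,2,\dots\}$ with parameter $\theta$, then \eqref{eq:X} gives
\begin{equation}
w_\theta(s):=\EE[\re^{-sT_N}]=\frac{\theta\wt g(s)}{s+\theta\wt g(s)}.
\label{eq:w}
\end{equation}
Taking $\theta=p_k/p_B$ and differentiating, we get, for $k\in B\in\cP$,
\begin{equation}
\EE[A_k^{\cP}]=\frac m{p_k},\qquad
\VV[A_k^{\cP}]=\frac{m^2}{p_k^2}\Big(1-2\beta\frac{p_k}{p_B}\Big),
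\label{eq:moments}
\end{equation}
where $\beta:=\lambda\EE[S\re^{-\lambda S}]$. Thus all partitions have the same means.

This also explains the choice of proportional speeds. At speed $v$, the same rescaling shows that source $k\in B$ has mean AoI $1/(\lambda_k\EE[\re^{-\lambda p_BS/v}])$. Unless $S=0$ almost surely, this exceeds $m/p_k$ when $v<p_B$. Every other division of the unit speed therefore makes some mean worse than under sharing.

Next we describe the distribution of $X$. The function $c\mapsto\wt g(-c)$ is continuous on $[0,\lambda]$, positive at $0$, and equal to $\lambda$ at $\lambda$. We can therefore define
\begin{equation}
\gamma:=\min\{c\in(0,\lambda]:\wt g(-c)=c\}.
\label{eq:gamma}
\end{equation}
Let $F$ be the distribution function of $X$, and let $\bar F:=1-F$.

\begin{lem}\label{lem:shape}
The variable $X$ has a density $f$ with the following properties.
\begin{itemize}
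\item[(i)] The hazard rate $r:=f/\bar F$ is nondecreasing on $[0,\infty)$, and $r(t)\to\gamma$ as $t\to\infty$.
\item[(ii)] If $G$ is log-concave, then $f$ is log-concave.
\end{itemize}
\end{lem}

Appendix~\ref{app:shape} contains the proof. Part (i) lets us compare two ways of slowing down a renewal process: stretching its time axis and deleting its points at random.

\begin{lem}\label{lem:thin}
Let $0<\theta\le1$, and let $N$ be as in \eqref{eq:w}. Then $X/\theta\cx T_N$.
\end{lem}

\begin{pf}
Let $X'$ be a further independent copy of $X$, and put
\[
Y_n:=T_{\min(N,n)}+1_{\{N>n\}}X'/\theta,\qquad n\ge0,
\]
with $T_0:=0$. We first show that $Y_0\cx Y_1$. Both are nonnegative and have mean $m/\theta$. For $c\ge0$, write $H(c):=\int_0^cF(u)\rd u$, so that $\EE[(c-Y_0)_+]=H(\theta c)/\theta$. Put
\begin{align*}
J&:=\EE[(c-X'/\theta)_+]-\EE[(c-X_1-X'/\theta)_+]\\
&\phantom{:}=\EE[\min\{X_1,(c-X'/\theta)_+\}]\\
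&\phantom{:}=\int_0^c\bar F(u)F(\theta(c-u))\rd u.
\end{align*}
Conditioning on whether $N=1$, we obtain
\begin{multline}
\EE[(c-Y_1)_+]-\EE[(c-Y_0)_+]\\
=\theta H(c)-H(\theta c)-(1-\theta)J.
\label{eq:diff}
\end{multline}
Lemma~\ref{lem:shape}(i) implies $\bar F(u+v)\le\bar F(u)\bar F(v)$ for $u,v\ge0$. Equivalently, $\bar F(u)F(v)\le F(u+v)-F(u)$. Hence
\begin{align*}
(1-\theta)J
&\le(1-\theta)\int_0^c\{F(\theta c+(1-\theta)u)-F(u)\}\rd u\\
&=\theta H(c)-H(\theta c).
\end{align*}
So \eqref{eq:diff} is nonnegative, and $Y_0\cx Y_1$ by \eqref{eq:put}.

On $\{N\le n\}$ we have $Y_n=Y_{n+1}$. Given $N>n$ and $T_n$, the variables $Y_n-T_n$ and $Y_{n+1}-T_n$ are distributed as $Y_0$ and $Y_1$. Therefore $Y_n\cx Y_{n+1}$ for all $n$. Since $Y_n\to T_N$ in $L^1$, the lemma follows.
\end{pf}

This lemma yields the comparison for one group.

\begin{thm}\label{thm:group}
Let $G$ be arbitrary, and let $\cQ$ refine $\cP$. For every $B\in\cQ$,
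\[
(A_k^{\cQ})_{k\in B}\cx(A_k^{\cP})_{k\in B}.
\]
In particular, $D_k\cx A_k$ for every $k\in\bbK$.
\end{thm}

\begin{pf}
Let $B'\in\cP$ contain $B$, and put $\theta:=p_B/p_{B'}$. By Lemma~\ref{lem:renewal}, the ages of the delivered packets with labels in $B$ form a renewal sequence in both systems. The gaps are distributed as $T_N/p_{B'}$ in system $\cP$, and as $X/(\theta p_{B'})$ in system $\cQ$. In both systems the labels of these packets are i.i.d.\ with probabilities $p_k/p_B$ and independent of the gaps. Given the labels, the AoIs of $B$ are the same linear function of finitely many gaps. Now apply Lemma~\ref{lem:thin} to each gap.
\end{pf}

\section{Joint Convex Order}\label{sec:joint}

Theorem~\ref{thm:group} does not cover costs that couple two groups after they are separated. These are the costs for which the negative dependence of the shared system could help. The next lemma handles the most recent packets of two groups.

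\begin{lem}\label{lem:pair}
Suppose that $f$ is log-concave. Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. Using a choice independent of $(X_1,X_2)$, define
\[
\bm\xi:=
\begin{cases}
(X_1,\;X_1+X_2/\theta_2)&\text{with probability }\theta_1,\\
(X_2+X_1/\theta_1,\;X_2)&\text{with probability }\theta_2.
\end{cases}
\]
Then $(X_1/\theta_1,X_2/\theta_2)\cx\bm\xi$.
\end{lem}

\begin{pf}
All three pairs lie on the line $\theta_1x_1+\theta_2x_2=X_1+X_2$. We condition throughout on $X_1+X_2=t$, and parametrize this line by the affine map
\[
u\mapsto\big(tu/\theta_1,\;t(1-u)/\theta_2\big).
\]
The pair $(X_1/\theta_1,X_2/\theta_2)$ has parameter $U:=X_1/t$. The pair $\bm\xi$ has parameter
\[
V:=
\begin{cases}
\theta_1U&\text{with probability }\theta_1,\\
\theta_1+\theta_2U&\text{with probability }\theta_2.
\end{cases}
\]
It thus suffices to show that $U\cx V$.

The density $q$ of $U$ on $[0,1]$ is proportional to $f(tu)f(t(1-u))$. It is log-concave and symmetric about $1/2$, and hence nondecreasing on $[0,1/2]$. We have $\EE[U]=1/2$ and $\EE[V]=(\theta_1+\theta_2)^2/2=1/2$.

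Put $R(x):=\EE[(x-U)_+]$. We claim that
\begin{equation}
R(x)/x^2\ \text{is nondecreasing on }(0,1].
\label{eq:ratio}
\end{equation}
On $(0,1/2]$, this follows from
\[
R(x)/x^2=\int_0^1(1-v)q(xv)\rd v.
\]
The distribution function of $U$ is convex on $[0,1/2]$ and equals $x$ at both endpoints. So $\PP(U\le x)\le x$ there, and by symmetry $\PP(U\le x)\ge x$ on $[1/2,1]$. On the latter interval, $x^2/2-R(x)$ is therefore nonincreasing. It vanishes at $1$, so it is also nonnegative. Its quotient by $x^2$ is then nonincreasing, which proves \eqref{eq:ratio}.

For $0<x\le\theta_1$, \eqref{eq:ratio} gives
\[
\EE[(x-V)_+]=\theta_1^2R(x/\theta_1)\ge R(x).
\]
For $\theta_1\le x<1$, the symmetry of $U$ and \eqref{eq:ratio} give
\begin{align*}
\EE[(V-x)_+]&=\theta_2^2R((1-x)/\theta_2)\\
&\ge R(1-x)=\EE[(U-x)_+].
\end{align*}
As the means agree, this again says that $\EE[(x-V)_+]\ge R(x)$. For $x\notin(0,1)$ the two sides are equal. Thus \eqref{eq:put} holds.
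\end{pf}

We now pass to whole sequences. Color the points $T_1,T_2,\dots$ independently, using color $i\in\{1,2\}$ with probability $\theta_i$. Let $Y_{i,n}$ be the $n$th point of color $i$. Let $Z_{i,n}:=T_n^{(i)}/\theta_i$, where $(T_n^{(1)})$ and $(T_n^{(2)})$ are independent copies of $(T_n)$. We write
\[
\bm Y(n_1,n_2):=(Y_{1,1},\dots,Y_{1,n_1};Y_{2,1},\dots,Y_{2,n_2}),
\]
and define $\bm Z(n_1,n_2)$ in the same way.

\begin{lem}\label{lem:color}
If $f$ is log-concave, then $\bm Z(n_1,n_2)\cx\bm Y(n_1,n_2)$ for all $n_1,n_2\ge0$.
\end{lem}

\begin{pf}
If $n_1n_2=0$, only one color occurs, and the claim follows by applying Lemma~\ref{lem:thin} to its independent gaps. For $n_1,n_2\ge1$, we use induction on $n_1+n_2$.

Suppose that $T_1$ has color $1$. The colored sequence starts afresh at $T_1$. Thus $\bm Y(n_1,n_2)$ is obtained from an independent copy of $\bm Y(n_1-1,n_2)$ by inserting $0$ as the first point of color $1$ and adding $T_1$ to every coordinate. By the induction hypothesis, replacing that copy with a copy of $\bm Z(n_1-1,n_2)$ decreases the vector in convex order. If $T_1$ has color $2$, we replace $\bm Y(n_1,n_2-1)$ with $\bm Z(n_1,n_2-1)$ in the same way. The resulting mixture $\bm Y^\circ$ satisfies $\bm Y^\circ\cx\bm Y(n_1,n_2)$.

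In $\bm Y^\circ$, the pair of first points of the two colors is distributed as $\bm\xi$. Whichever color $T_1$ has, the $n_i-1$ subsequent gaps of color $i$ are copies of $X/\theta_i$. All these gaps are independent of each other and of the pair. The vector $\bm Z(n_1,n_2)$ has the same description, with the pair $(X_1/\theta_1,X_2/\theta_2)$ in place of $\bm\xi$. Both vectors are the same linear function of the pair and the gaps. Hence $\bm Z(n_1,n_2)\cx\bm Y^\circ$ by Lemma~\ref{lem:pair}.
\end{pf}

A log-concave density has a nondecreasing hazard rate, so this proof applies to every renewal process whose gaps have a log-concave density. We can now answer the question in the introduction.

\begin{thm}\label{thm:main}
Suppose that $G$ is log-concave. If $\cQ$ refines $\cP$, then
\[
\bm A^{\cQ}\cx\bm A^{\cP}.
\]
In particular, for all $K$, all arrival rates, and every convex $\varphi:\bbR^K\to\bbR$,
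\[
\EE[\varphi(\bm D)]\le\EE[\varphi(\bm A)].
\]
\end{thm}

\begin{pf}
Every refinement is a succession of splits of one group into two. The other groups are independent of this one and are unchanged. So it suffices to compare the AoIs of a group $B$ before and after it is split into $B_1$ and $B_2$.

Put $\theta_i:=p_{B_i}/p_B$. We generate the labels in Lemma~\ref{lem:renewal} in two stages. First, each point receives color $i$ with probability $\theta_i$. Then the successive points of color $i$ receive labels from an independent i.i.d.\ sequence with probabilities $p_k/p_{B_i}$, $k\in B_i$. Let $M_k$ be the position of the first $k$ in that sequence, and let $i(k)$ be the index with $k\in B_{i(k)}$. By Lemma~\ref{lem:renewal}, the AoI vectors before and after the split are distributed as
\[
(Y_{i(k),M_k}/p_B)_{k\in B}\quad\text{and}\quad(Z_{i(k),M_k}/p_B)_{k\in B},
\]
respectively. Here $(M_k)$ is independent of both arrays. By Lemma~\ref{lem:shape}(ii), $f$ is log-concave. We condition on $(M_k)$ and apply Lemma~\ref{lem:color} with $n_i=\max_{k\in B_i}M_k$.
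\end{pf}

The theorem says that sharing acts on the dedicated AoIs as a noise with conditional mean zero.

\begin{coro}\label{cor:main}
Suppose that $G$ is log-concave.
\begin{itemize}
\item[(i)] The vectors $\bm A$ and $\bm D$ can be constructed on one probability space so that $\EE[\bm A\mid\bm D]=\bm D$.
\item[(ii)] Let $K\ge2$ and $\PP(S>0)>0$. If $\varphi$ is strictly convex and $\EE[\varphi(\bm A)]<\infty$, then $\EE[\varphi(\bm D)]<\EE[\varphi(\bm A)]$.
\end{itemize}
\end{coro}

\begin{pf}
Strassen's theorem \cite{Strassen65} states that, for integrable vectors, $\bm D\cx\bm A$ is equivalent to the existence of the coupling in (i). Under the assumptions of (ii), \eqref{eq:moments} gives $\VV[D_1]<\VV[A_1]$. So $\bm A\ne\bm D$ with positive probability, and the conditional Jensen inequality is strict.
\end{pf}

The following examples, verified in Appendix~\ref{app:counter}, show that both assumptions on the service distribution matter.

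\begin{prop}\label{prop:counter}
In each of the following two-source systems, $\EE[\bm D]=\EE[\bm A]$, but $\bm D\cx\bm A$ is false.
\begin{itemize}
\item[(i)] Let $(\lambda_1,\lambda_2)=(20,40)$ and $\PP(S=0)=\PP(S=1)=1/2$. Then
\[
\EE[(2A_1+A_2-2)_+]<\EE[(2D_1+D_2-2)_+].
\]
\item[(ii)] Let $\lambda_1=\lambda_2=1$, and change the model so that the packet sizes of sources $1$ and $2$ are exponential with rates $2$ and $98$, respectively. Then
\[
\VV[A_1+7A_2]=\VV[D_1+7D_2]-17/37.
\]
\end{itemize}
\end{prop}

\section{Loss Factor}\label{sec:loss}

We now ask how much worse sharing can be. The distribution $G$ is again arbitrary. With $m$ from \eqref{eq:X} and $\gamma$ from \eqref{eq:gamma}, we define the \emph{loss factor}
\[
\kappa:=m\gamma.
\]
It depends only on $\lambda$ and $G$.

\begin{thm}\label{thm:loss}
For every $G$, the following hold.
\begin{itemize}
\item[(i)] For every partition $\cP$ and every convex $\varphi$ that is nondecreasing in each coordinate,
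\[
\EE[\varphi(\bm A)]\le\EE[\varphi(\kappa\bm A^{\cP})].
\]
\item[(ii)] The ratio $\EE[\max_kA_k]/\EE[\max_kD_k]$ lies in $[1,\kappa]$. If $\lambda$ and $G$ are fixed and $\lambda_k=\lambda/K$, it tends to $\kappa$ as $K\to\infty$. Hence no smaller constant satisfies (i) for all $K$.
\item[(iii)] We have $\kappa\le\re$, with equality if and only if $S=1/\lambda$ almost surely.
\end{itemize}
\end{thm}

\begin{pf}
(i) Let $X^*$ be exponential with mean $m$. Let $\bm W$ have independent exponential coordinates with means $m/p_k$. If the gaps in Lemma~\ref{lem:renewal} are replaced with copies of $X^*$, the points of each label form independent Poisson processes. The resulting vector is distributed as $\bm W$, for every partition.

By Lemma~\ref{lem:shape}(i), $\log\bar F(t)+t/m$ is concave, and it vanishes at $0$. So $\bar F(t)-\re^{-t/m}$ changes sign at most once, from positive to negative. Its integral over $[0,\infty)$ is zero, so its integral over each $[0,c]$ is nonnegative. By \eqref{eq:put}, this gives the classical bound $X\cx X^*$. Conditioning on the labels, we obtain
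\begin{equation}
\bm A^{\cP}\cx\bm W\quad\text{for every }\cP.
\label{eq:W}
\end{equation}
Next, $r\le\gamma$ implies $\PP(\kappa X>t)\ge\re^{-t/m}$. We can thus couple the gaps so that $\bm W\le\kappa\bm A^{\cP}$ in every coordinate. Together with \eqref{eq:W} for the shared system, this gives
\[
\EE[\varphi(\bm A)]\le\EE[\varphi(\bm W)]\le\EE[\varphi(\kappa\bm A^{\cP})].
\]

(ii) By \eqref{eq:rep}, $\EE[\max_kA_k]=m\EE[\max_kN_k]$. This depends on the gaps only through their mean, so it equals $\EE[\max_kW_k]$. The lower bound now follows from \eqref{eq:W} for the dedicated system, and the upper bound follows from (i).

For equal rates, put $h_K:=\sum_{j=1}^K1/j$. Then
\[
\EE[\max_kA_k]=Kmh_K,\quad \EE[\max_kD_k]=K\EE[\max_{k\le K}X_k].
\]
Given $0<c<\gamma$, Lemma~\ref{lem:shape}(i) provides $t_c$ with $r(t_c)\ge c$. Hence $\re^{-\gamma t}\le\bar F(t)\le\re^{-c(t-t_c)_+}$, and
\[
h_K/\gamma\le\EE[\max_{k\le K}X_k]\le t_c+h_K/c.
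\]
Letting $K\to\infty$ and then $c\uparrow\gamma$ gives the limit $m\gamma$.

(iii) By \eqref{eq:gamma}, $\nu(\rd u):=\re^{\gamma u}g(\rd u)/\gamma$ is a probability measure. For $0\le c<\gamma$ we have $\wt g(-c)>c$, and so
\[
\int\frac{\re^{\gamma u}-\re^{cu}}{\gamma-c}\,g(\rd u)<1.
\]
As $c\uparrow\gamma$, monotone convergence gives $\int\gamma u\,\nu(\rd u)\le1$. By Jensen's inequality,
\[
\frac1\kappa=\frac{\wt g(0)}\gamma=\int\re^{-\gamma u}\nu(\rd u)\ge\frac1\re.
\]
Equality forces $S=1/\gamma$ almost surely. Then \eqref{eq:gamma} reads $(\lambda/\gamma)\re^{1-\lambda/\gamma}=1$, so $\gamma=\lambda$. Conversely, if $S=1/\lambda$, then $\wt g(-c)=\lambda\re^{c/\lambda-1}$, which gives $\gamma=\lambda$ and $m=\re/\lambda$.
\end{pf}

For exponential service with rate $\mu$, the equation in \eqref{eq:gamma} becomes $(c-\lambda)(c-\mu)=0$, and $m=1/\lambda+1/\mu$. Theorems~\ref{thm:main} and~\ref{thm:loss} therefore give the following result for the model of \cite{JTWY20}.

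\begin{coro}\label{cor:exp}
Let $S$ be exponential with rate $\mu$. For every nondecreasing convex $\varphi$,
\[
\EE[\varphi(\bm D)]\le\EE[\varphi(\bm A)]\le\EE[\varphi(\kappa\bm D)],
\]
where $\kappa=1+\min(\lambda/\mu,\mu/\lambda)\le2$. This $\kappa$ is the smallest constant that works for all $K$.
\end{coro}

\section{Numerical Results}\label{sec:num}

We illustrate the results with exponential service and $(\lambda_1,\lambda_2,\mu)=(2,2,4)$, where the correlation coefficient attains its minimum $-1/6$ \cite{JTWY20}. Here $\VV[A_k]=3/4$, and the covariance is $-1/8$. The dedicated AoIs are independent, with survival function $(1+2t)\re^{-2t}$. The smaller of the two AoIs has mean $1/2$ in the shared system and $5/8$ in the dedicated system. These values give Table~\ref{tab:costs}.

\begin{table}[!t]
\caption{Exact expected costs for $(\lambda_1,\lambda_2,\mu)=(2,2,4)$.}
\label{tab:costs}
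\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
\hline
Cost $\varphi(x_1,x_2)$&Shared&Dedicated\\
\hline
$x_1$&$1$&$1$\\
$x_1^2$&$7/4$&$3/2$\\
$(x_1+x_2)^2$&$21/4$&$5$\\
$(x_1-x_2)^2$&$7/4$&$1$\\
$\max(x_1,x_2)$&$3/2$&$11/8$\\
\hline
$x_1x_2$ (not convex)&$7/8$&$1$\\
$\min(x_1,x_2)$ (not convex)&$1/2$&$5/8$\\
\hline
\end{tabular}
\end{table}

For the squared sum, the negative covariance saves $1/4$, but the larger variances add $1/2$. The last two rows show that sharing can win when the cost is not convex, for example when a single fresh monitor is enough.

The loss factor is largest where the correlation is most negative. For exponential service, $\kappa$ reaches $2$ at $\lambda=\mu$, which is the load in Table~\ref{tab:costs}. Among all common service distributions, it reaches $\re$ at $S=1/\lambda$, which is the distribution that minimizes the correlation coefficient in \cite{JiangMiyo20}.

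\section{Conclusion}\label{sec:concl}

We asked whether the negative dependence of the AoIs at a shared preemptive server can lower a convex cost below that of a proportional split. For Poisson sources with a common log-concave service distribution function, it cannot: each split preserves the means and decreases the AoI vector in convex order. For every common service distribution, the loss from sharing under nondecreasing convex costs is bounded by the sharp scale factor $\kappa\le\re$.

Two problems remain open. Log-concavity of $G$ is sufficient in Theorem~\ref{thm:main}, but we have not characterized the distributions for which the ordering holds. Also, Proposition~\ref{prop:counter}(ii) shows that very different service rates can destroy the ordering, and it would be useful to know how different they must be.

\appendices
\section{}\label{app:shape}

Here we prove Lemma~\ref{lem:shape}. We construct the hazard rate by monotone iteration, and then identify the distribution by its transform.

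For a nondecreasing function $\rho:[0,\infty)\to[0,\gamma]$, define
\[
\Phi[\rho](t):=\int_{[0,t]}\exp\Big(\int_{t-u}^t\rho(v)\rd v\Big)g(\rd u).
\]
Both the domain and the integrand increase with $t$, so $\Phi[\rho]$ is nondecreasing. Also $0\le\Phi[\rho]\le\wt g(-\gamma)=\gamma$, and $\Phi$ preserves the pointwise order. The iterates of $\Phi$ started from $0$ therefore increase to a nondecreasing function $r\le\gamma$. By monotone convergence, $r=\Phi[r]$.

Put $y(t):=\exp(-\int_0^tr(v)\rd v)$ and $f:=ry$. Then $y(t)=1-\int_0^tf(v)\rd v$, and multiplying $r=\Phi[r]$ by $y$ gives
\begin{equation}
f(t)=\int_{[0,t]}y(t-u)g(\rd u).
\label{eq:conv}
\end{equation}
For $s>0$, the Laplace transform of $f$ thus satisfies $\wt f(s)=\wt g(s)(1-\wt f(s))/s$. Its solution is the transform in \eqref{eq:X}. So $f$ is a density of $X$, $y=\bar F$, and $r$ is the hazard rate. Letting $t\to\infty$ in $r=\Phi[r]$ gives $r(\infty)=\wt g(-r(\infty))>0$. Since $r(\infty)\le\gamma$, \eqref{eq:gamma} implies $r(\infty)=\gamma$. This proves (i).

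For (ii), put $h(t):=\re^{\lambda t}\bar F(t)$ for $t\ge0$, and $h(t):=0$ for $t<0$. The function $\lambda-r$ is nonnegative and nonincreasing. Hence $h$ is nondecreasing and log-concave on $\bbR$. By \eqref{eq:conv},
\begin{equation}
\re^{\lambda t}f(t)=\lambda\EE[h(t-S)].
\label{eq:tilt}
\end{equation}
Log-concavity of the right-hand side is a reflected form of the closure of increasing hazard rates under convolution \cite{BMP63}. We include a short argument that allows an atom at the left end of the support.

For $x>0$, let $\sigma(x):=\min\{u:G(u)\ge\re^{-x}\}$. The epigraph of $\sigma$ is
\[
\{(x,u):x>0,\ x+\log G(u)\ge0\},
\]
which is convex because $G$ is log-concave. So $\sigma$ is convex. Evaluated at a standard exponential variable, it is distributed as $S$. Thus
\[
\EE[h(t-S)]=\int_0^\infty h(t-\sigma(x))\re^{-x}\rd x.
\]
The integrand is log-concave in $(t,x)$, since $t-\sigma(x)$ is concave and $\log h$ is concave and nondecreasing. Pr\'ekopa's theorem \cite{Prekopa73} states that integrating a log-concave function over some of its variables gives a log-concave function of the others. By \eqref{eq:tilt}, $f$ is log-concave.

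\section{}\label{app:counter}

Here we prove Proposition~\ref{prop:counter}.

(i) We have $p_1=1/3$, $p_2=2/3$, and $\wt g(s)=30+\varepsilon\re^{-s}$ with $\varepsilon:=30\re^{-60}$. Put $\Sigma_A:=2A_1+A_2$ and $\Sigma_D:=2D_1+D_2$. Their means agree by \eqref{eq:moments}, so we may replace the cost $(z-2)_+$ with $(2-z)_+$. By Lemma~\ref{lem:renewal}, conditioning on the first label in the shared system,
\begin{align*}
\EE[\re^{-s\Sigma_A}]&=w_1(3s)\big\{\tfrac13w_{2/3}(s)+\tfrac23w_{1/3}(2s)\big\},\\
\EE[\re^{-s\Sigma_D}]&=w_1(6s)\,w_1(3s/2).
\end{align*}
Expanding \eqref{eq:w} in a geometric series gives
\[
w_\theta(s)=\frac{30\theta}{s+30\theta}-\sum_{j\ge1}\frac{s(-\theta\varepsilon)^j\re^{-js}}{(s+30\theta)^{j+1}}.
\]
The $j$th term is the transform of a signed measure on $[j,\infty)$ with total variation at most $2(\varepsilon/30)^j$. We may therefore multiply the series term by term. Since $(2-z)_+$ vanishes on $[2,\infty)$, every product containing a factor $\re^{-ds}$ with $d\ge2$ contributes zero.

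The terms without an exponential factor add up to $100/((s+5)(s+20))$ in both systems, so they cancel in the difference. Only one other term remains in each system. For $\Sigma_A$ and $\Sigma_D$, respectively, it is
\begin{gather*}
\frac{\varepsilon s}{600}\cdot\frac{\re^{-s}}3\cdot\frac{10}{s+10}\Big(\frac{20}{s+20}\Big)^2,\\
\frac{\varepsilon s}{600}\cdot\re^{-3s/2}\cdot\frac5{s+5}\Big(\frac{20}{s+20}\Big)^2.
\end{gather*}
Let $\zeta_a$ be a sum of independent exponential variables with rates $a$, $20$, and $20$. The signed measure with transform $s\EE[\re^{-s(d+\zeta_a)}]$ integrates $(c-z)_+$ to $\PP(d+\zeta_a\le c)$, as one sees by taking Laplace transforms in $c$. Hence
\begin{multline*}
\EE[(2-\Sigma_A)_+]-\EE[(2-\Sigma_D)_+]\\
=\frac{\varepsilon}{600}\Big\{\frac13\PP(\zeta_{10}\le1)-\PP(\zeta_5\le1/2)\Big\}.
\end{multline*}
Since $\EE[\zeta_5]=3/10$, Markov's inequality gives $\PP(\zeta_5\le1/2)\ge2/5>1/3$. The difference is therefore negative, although it is very small.

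(ii) Let $(\mu_1,\mu_2)=(2,98)$ and $\wt g_k(s):=\lambda_k\mu_k/(s+\lambda+\mu_k)$. By \cite[Theorem~2]{JiangMiyo20}, $\EE[\re^{-s_1A_1-s_2A_2}]$ equals
\[
\sum_{(i,j)=(1,2),(2,1)}
\frac{\wt g_i(s)}{s+\wt g_1(s)+\wt g_2(s)}\cdot
\frac{\wt g_j(s_j)}{s_j+\wt g_j(s_j)},
\]
where $s=s_1+s_2$. Put $a_k:=\wt g_k(0)$ and $b_k:=1/(\lambda+\mu_k)$. Differentiating at the origin gives
\begin{gather*}
\EE[A_k]=\frac1{a_k},\qquad \VV[A_k]=\frac{1-2a_kb_k}{a_k^2},\\
{\rm Cov}(A_1,A_2)=-\frac{b_1+b_2}{a_1+a_2}.
\end{gather*}
Here $(a_1,a_2)=(1/2,49/50)$ and $(b_1,b_2)=(1/4,1/100)$.

By \eqref{eq:X}, applied to each dedicated server, $D_k$ is a sum of independent exponential variables with rates $1$ and $\mu_k/2$. Both systems thus have means $(2,50/49)$. Moreover, $\VV[A_1]-\VV[D_1]=1$, $\VV[A_2]-\VV[D_2]=1/49$, and ${\rm Cov}(A_1,A_2)=-13/74$. Since $D_1$ and $D_2$ are independent,
\[
\VV[A_1+7A_2]-\VV[D_1+7D_2]=2-\frac{91}{37}=-\frac{17}{37}.
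\]

\end{document}
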